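# Instance-Dependent PAC Reinforcement Learning without Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

The gap-visitation bound of Wagenmaker, Simchowitz and Jamieson for PAC reinforcement learning carries an additive term of high degree in the size of the MDP. It therefore improves on the worst-case rate only when $\epsilon$ is very small. We give a polynomial-time algorithm that finds an $\epsilon$-optimal policy in a tabular episodic MDP after
$$\widetilde O\big((\Gamma(\mathcal M,\epsilon)+SAH^2/\epsilon)\log(1/\delta)\big)$$
episodes. Here $\Gamma$ is the smallest exploration budget at which simulated sampling noise raises the optimal value by at most $\epsilon$ on average. Up to logarithms, $\Gamma$ is at most the leading term of the gap-visitation bound, even after a factor $H^2$ is removed from its second part, and it never exceeds the minimax rate. A lower bound shows that the additive term is optimal in all five parameters, up to logarithms.

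## 1 Introduction

In PAC reinforcement learning, an agent explores an unknown MDP and must return an $\epsilon$-optimal policy with probability $1-\delta$. The worst-case cost is $\widetilde\Theta(SAH^3\log(1/\delta)/\epsilon^2)$ episodes. Wagenmaker, Simchowitz and Jamieson (2022), henceforth WSJ, showed that deliberate navigation can do much better on individual instances. Their algorithm MOCA needs
$$\widetilde O\big(H^2\mathcal C(\mathcal M,\epsilon)\log\tfrac1\delta\big)+\mathrm{poly}(S,A,H,\log\tfrac1\epsilon,\log\tfrac1\delta)/\epsilon$$
episodes, where $\mathcal C$ is their gap-visitation complexity.

The second term is the price of learning to navigate, and it is large. Their analysis charges order $S^4A^2H^6\log^3(1/\delta)/\epsilon$ for each call to the exploration routine. This exceeds the entire minimax rate unless $\epsilon\lesssim 1/(S^3AH^3)$. We ask:

> *How much must an agent pay for not knowing in advance which experiment to run, or how to reach the states that the experiment needs?*

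### 1.1 Our Contributions

- *An optimal additive term.* We reduce the additive term to $\widetilde O(SAH^2\log(1/\delta)/\epsilon)$ and prove a matching lower bound. The resulting instance-dependent guarantee is within logarithms of the minimax rate for every $\epsilon\in(0,H]$.
- *A smaller leading term.* Our complexity $\Gamma$ accounts for variances and for which states good policies visit. Up to logarithms, our leading term is at most that of MOCA for every $\delta$. It is at most those of the later algorithms PEDEL, PRINCIPLE and PERP whenever $1/\delta$ is polynomial in the other parameters.
- *Reuse of one model for adaptive planning.* We show how one empirical model can answer the adaptively chosen planning problems of experimental design without paying an extra factor of $S$.

**A Motivating Example.** Let $A=H=2$. At the start state, one action pays $1$ and leads uniformly to $\sqrt S$ states. The other pays $0$ and leads uniformly to the remaining states. All rewards at the second step are Bernoulli$(1/2)$. Take $\epsilon=S^{-1/2}$.

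The minimax rate and the leading terms of the four algorithms above are all $\Omega(S^2)$. The uniform policy shows that $\Gamma\le\sqrt S/\epsilon^2+S$, so our entire bound is $\widetilde O(S^{3/2}\log(1/\delta))$. Even an additive term of $S^2/\epsilon$ would erase this gain.

### 1.2 Organization

Sections 2 and 3 cover related work and notation. Section 4 states the main theorem, and Section 5 the lower bound. Section 6 specifies the algorithm, and Section 7 lists open questions. Full proofs are in the appendix.

## 2 Related Work

**Minimax bounds and burn-in.** The minimax rate is due to Domingues et al. (2021) and Ménard et al. (2021). Zhang et al. (2024) attain it without burn-in, by a union bound over histories of dyadic visit counts. We use that idea. For reward-agnostic exploration, which is closer to our navigation problem, the bounds of Li et al. (2023) and Ridel and Cohen (2026) have additive terms at least quadratic in $S$.

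**Instance-dependent PAC bounds.** PEDEL (Wagenmaker and Jamieson, 2022) and PERP (Narang et al., 2024) use policy gaps. They enumerate policies, and their leading terms carry a factor $SH\log A+\log(1/\delta)$. PERP has an additive term $\mathrm{poly}(S,A,H)/\epsilon^{5/3}$. PRINCIPLE (Al-Marjani et al., 2023a) runs in polynomial time and carries a similar factor in its leading term. We borrow its view of coverage as a game.

The bound of Tirinzoni et al. (2023) for an optimistic algorithm has no separate navigation term, but it pays a factor $S$ and inverse minimum visitation probabilities. For $\delta\to0$, Al-Marjani et al. (2023b) prove a lower bound, and Kone and Jamieson (2026) give an asymptotically optimal algorithm for exact identification.

**Empirical processes and adaptive data analysis.** Our complexity is an offset Rademacher complexity (Liang et al., 2015), optimized over designs. Designing experiments by minimizing such a width is due to Katz-Samuels et al. (2020), in linear and combinatorial bandits, where no navigation is needed. Our audits adapt the reusable holdout and description-length arguments of Dwork et al. (2015).

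## 3 Preliminaries

**Markov decision processes.** As in WSJ, there are $S$ states, $A\ge2$ actions and horizon $H$. Rewards lie in $[0,1]$. The step-dependent rewards and transitions, and the initial distribution, are unknown.

A *pair* is a triple $x=(h,s,a)$, with mean reward $r_x$ and transition law $P_x$. We add a root pair $x_0$ at step $0$. It is the only action of a dummy state $s_0$, pays nothing, and draws the initial state. There are $D=SAH+1$ pairs.

Operations on vectors indexed by pairs are entrywise. Along a trajectory $(x_0,\dots,x_H)$, write
$$\Sigma a=\sum_{h=0}^H a(x_h),\qquad \overline\Sigma a=\min\{1,\Sigma a\}.$$
Policies may be randomized and may depend on the trajectory so far. Let $w^\pi_x$ be the probability that $\pi$ visits $x$. These vectors form a polytope $\Omega$ whose vertices come from deterministic Markov policies.

**Gaps and variances.** Let $\Delta_x=V^\star(s)-Q^\star(x)$. The suboptimality of $\pi$ is $\Delta(\pi)=\langle w^\pi,\Delta\rangle$. Let $\sigma_x^2=\mathrm{Var}(R+V^\star(s'))$, where $R$ and $s'$ are the reward and next state at $x$.

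Fix a deterministic policy $\pi^\star$ that is optimal at every state, with visitation vector $w^\star$. Let $x^\star$ be the pair it plays at the state of $x$.

**The gap-visitation complexity.** Put $\widetilde\Delta_x=\Delta_x$ for $x\ne x^\star$, and let $\widetilde\Delta_{x^\star}$ be the smallest gap of the other actions at that state. Let $W_x=\max_\pi w_x^\pi$ and $\mathrm{OPT}=\{x\neq x_0:W_x\widetilde\Delta_x\le3\epsilon\}$. WSJ define $\mathcal C=\mathcal C_1+H^2|\mathrm{OPT}|/\epsilon^2$, where
$$\mathcal C_1=\sum_{h=1}^H\inf_\pi\max_{x\text{ at step }h}\frac1{w_x^\pi}\min\Big\{\frac1{\widetilde\Delta_x^2},\frac{W_x^2}{\epsilon^2}\Big\}.$$
Their complexity $\mathcal C^\star=\sum_h\mathcal C_h^\star$ for exact identification is the same sum with the minimum replaced by $1/\widetilde\Delta_x^2$.

## 4 PAC Policy Identification without Burn-In

**Definition 4.1 (Perturbation complexity).** Let $\varsigma$ be a vector of independent uniform signs. For $u\ge0$, define
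$$F(u)=\mathbb E\max_\pi\big\{\langle w^\pi,u\varsigma\rangle-\Delta(\pi)\big\},$$
$$\Gamma(\mathcal M,\epsilon)=\inf\big\{T>0:\ F\big(\sigma/\sqrt{T\rho}\big)\le\epsilon\text{ for some }\rho\in\Omega\big\}.$$
Unreachable pairs are ignored, and $\rho$ is positive on all other pairs.

Thus $F(u)$ is the expected rise in the optimal value when each reward is perturbed by $\pm u_x$. The vector $\sigma/\sqrt{T\rho}$ lists the standard errors after $T$ episodes with visitation vector $\rho$.

**Theorem 1.** *Let $\delta\in(0,1/2]$.*

*(i) For every $\epsilon\in(0,H]$, with probability at least $1-\delta$, the algorithm PACE returns a deterministic Markov $\epsilon$-optimal policy after at most*
$$\Big(\Gamma(\mathcal M,\epsilon)+\frac{SAH^2}{\epsilon}\Big)\cdot\mathrm{polylog}\Big(\frac{SAH^2}{\epsilon}\Big)\cdot\log\frac1\delta$$
*episodes. It uses $\mathrm{poly}(S,A,H,1/\epsilon,\log(1/\delta))$ arithmetic operations.*

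*(ii) Suppose optimal actions are unique and $W_{\min}=\min_xW_x>0$. With probability at least $1-\delta$, a companion routine returns $\pi^\star$ after*
$$\widetilde O\Big(\Big(H^2\mathcal C^\star+\frac{SAH^2}{W_{\min}}\Big)\log\frac1\delta\Big)$$
*episodes. Here $\widetilde O$ hides logarithms of $SAH$, $1/W_{\min}$ and the inverse smallest gap.*

For exact identification, WSJ have the additive term $\mathrm{poly}(S,A,H,\log(1/\delta))/\epsilon^\star$, where $\epsilon^\star\le\min_xW_x\widetilde\Delta_x/3$. The additive term in (ii) is at most $SAH^3/\epsilon^\star$. Alternating between the two algorithms solves the PAC problem at the smaller of the two costs.

### 4.1 Interpreting the Complexity

Define the variance-weighted policy-difference complexity
$$\mathcal P=\inf_{\rho\in\Omega}\max_{\pi}\frac{\sum_x\sigma_x^2(w_x^\pi-w_x^\star)^2/\rho_x}{(\Delta(\pi)+\epsilon)^2},$$
where the maximum is over deterministic Markov policies.

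**Proposition 2.** *Write $\lesssim$ for inequality up to a factor $O(\log(2SAH^2/\epsilon))$. Then:*

1. $\Gamma\le SAH^3/\epsilon^2$.
2. $\Gamma\lesssim H^2\mathcal C_1+H^2|\mathrm{OPT}|/\epsilon^2$.
3. $\Gamma\lesssim\frac{H^3}{\epsilon}\sum_{x\ne x^\star}\frac1{\Delta_x+\epsilon/H}$.
4. $\Gamma\lesssim SH\,\mathcal P$.

The leading coefficient of WSJ is $H^2\mathcal C_1+H^4|\mathrm{OPT}|/\epsilon^2$. By part 2, Theorem 1 therefore improves both terms of their bound.

The right side of part 3 also dominates our additive term. When optimal actions are unique, this gives the rate $\mathrm{poly}(H)\sum_{\Delta_x>0}\log(1/\delta)/(\epsilon\Delta_x)$ that WSJ ask about in their conclusion. Tirinzoni et al. (2023) show that tied actions cannot be left out of such a sum.

**Remark 4.1 (Comparison with policy-gap bounds).** The leading term of PERP is $H^4\rho_\Pi(SH\log A+\log(1/\delta))$. Here $\rho_\Pi$ is $\mathcal P$ with unit variances, optimized for each step separately and then summed, up to a constant. Mixing the $H$ designs gives $\mathcal P\le H^3\rho_\Pi$, so part 4 yields the comparison in Section 1.1.

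For PEDEL, also use $(w-w^\star)^2\le2w^2+2(w^\star)^2$. For PRINCIPLE, further use $\sum_x\sigma_x^2w_x^2/\rho_x\le H^2\max_xw_x/\rho_x$.

**Remark 4.2 (Scope).** We do not claim that $\Gamma$ is instance-optimal. As $\delta\to0$, these algorithms and that of Kone and Jamieson (2026) can have a smaller coefficient of $\log(1/\delta)$. Our logarithmic factors have large exponents, which we have not optimized.

## 5 The Additive Term is Necessary

**Proposition 3.** *Let $S\ge10$, $H\ge4\log_2S$, $\epsilon\le H/12$ and $\delta\le1/16$. There is an MDP with $\Gamma=0$ on which every $(\epsilon,\delta)$-PAC algorithm, with probability at least $1/2$, uses $\Omega(SAH^2\log(1/\delta)/\epsilon)$ episodes.*

So no multiple of $\Gamma$, however large, can be paired with a smaller additive term, apart from logarithms.

## 6 Algorithm and Proof Sketch

### 6.1 Algorithm Intuition

**Finding the pairs that matter.** Suppose the current data are accurate to level $\epsilon_j$. We perturb the rewards by random signs of the size of the current standard errors and play a best response, called a *probe*. Pairs at which probes keep profiting from the perturbation need more samples.

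**Reaching them.** Those pairs temporarily reward a second policy, the *scout*. Each reward falls when visits come quickly and rises when they do not. If a good design exists, then only $\widetilde O(D)$ reward changes are needed to halve the error.

**Reusing the model.** The planning problems depend on the model that solves them. Protecting each row of the model against all value functions would cost a factor $S$. However, the whole run is described by $\widetilde O(D)$ bits, so the *total* overfitting of the $D$ rows is $\widetilde O(D)$. A holdout sample detects which rows are affected, and only their error bars are widened.

### 6.2 Detailed Algorithm Description

In this section and in Appendices B–D, we divide the rewards and $\epsilon$ by $H$. Then values lie in $[0,1]$, $\Gamma$ is unchanged, and the target bound is $\Gamma+D/\epsilon$.

Let $L$ be the smallest power of two above $C_0\log(2D/\epsilon)$, for a large absolute constant $C_0$. The letter $C$ denotes absolute constants independent of $C_0$. All budgets satisfy $T\le4L^{36}D/\epsilon^2$, so each fixed polynomial in $D,T,L$ below is at most $e^{L/10}$. "With high probability" means with probability at least $1-Ce^{-L/3}$.

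To *fill a tape* from a list of policies, play each of them 16 times and record, for each pair, the successive rewards and next states. A procedure aborts if it needs an entry that has not been recorded.

A *payoff* is a $[-1,1]$-valued function of at most three sums $\Sigma a$, whose summands lie on a grid of polynomial size. It is optimized by backward induction on the state and the running sums. This averages polynomially many functions $f$ of the next state against each estimated row $\widehat P_x$.

The *level sets* of $f$ are the sets $\{f>t\}$ and $\{f<t\}$. A plan is *$\gamma$-accurate* if
$$\Big|\sqrt{\widehat P_x(E)}-\sqrt{P_x(E)}\Big|\le2\sqrt{\gamma_x}\tag{6.1}$$
for every $x$ and every level set $E$ of a function averaged at $x$.

#### 6.2.1 Audited exploration

Let $N_x$ count scout visits to $x$. Let $n_x$ be the largest power of two at most $N_x$ if $N_x\ge L$, and $0$ otherwise.

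A *working tape* and an *audit tape* are filled from all scout policies so far. Their first $n_x$ entries give the empirical rows $\widehat P_x$ and $\check P_x$. Each pair has a weight $k_x$, initially $L^2$, and $\gamma_x=\min\{1,k_x/n_x\}$. If $n_x=0$, the rows are arbitrary and $\gamma_x=1$.

- **Plan$(\Phi)$.** Optimize the payoff $\Phi$ under $\widehat P$. Then test every $x$ and every level set $E$ of a function averaged at $x$: while $n_x\big(\sqrt{\widehat P_x(E)}-\sqrt{\check P_x(E)}\big)^2>k_x$, double $k_x$.
- **Scout$(\lambda)$**, for $\lambda\ge0$. Call Plan$(\overline\Sigma(\lambda+L^2\gamma))$ until a call leaves $k$ unchanged. Play the last policy once, then update the counts and tapes.

Let $\Psi_t$ be the last scout payoff in round $t$, and let $\beta_t=\max_\pi\mathbb E^\pi\Psi_t$.

**Proposition 4.** *Run at most $LT$ rounds, each with one call to Scout and at most one other call to Plan. Suppose the two tapes are accessed only through these calls. Suppose also that the arguments of the calls are determined by the history of $(n,k)$, by randomness independent of the two tapes, and by a record of at most $CDL^2$ events, each with polynomially many possible descriptions.*

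*Then, with high probability, every plan is $\gamma$-accurate after its tests, and*
$$\sum_t\beta_t\le8\sum_t\Sigma\lambda_t+CDL^6,$$
*where $\Sigma\lambda_t$ is evaluated on the $t$-th scout trajectory.*

#### 6.2.2 A single run

A run takes a budget $T\ge L^{36}D/\epsilon$. Let $\epsilon_j=2^{1-j}$, and choose $K$ with $\epsilon_K\in[\epsilon,2\epsilon)$. The run starts with $T$ rounds of Scout$(0)$. Stage $j=1,\dots,K$ then has two parts.

**Estimate.** Let $n^j$ be the current vector $n$. Fill a new tape from all scout policies so far, and form the empirical MDP from its first $n^j_x$ entries. Where $n_x^j=0$, use zero reward and an arbitrary row. Compute its optimal values $\widehat V$, its gaps $\widehat\Delta$ and a greedy policy $\widehat\pi$.

Let $\widehat\sigma_x$ be the empirical standard deviation of $R+\widehat V(s')$ at $x$. Put $\widehat u_x=L^9\widehat\sigma_x/\sqrt{n_x^j}$, or $0$ if $n_x^j=0$. Round $\widehat u$ and $\widehat\Delta$ down to multiples of $1/(DT)$. If $j=K$, return $(\widehat\pi,\widehat\Delta)$.

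**Design.** Every pair starts *off*, at level $0$. Define
$$\chi=\mathbf 1\{\Sigma\widehat u\le1\},\qquad c_x=Ln_x^j/T,\qquad\vartheta=\epsilon_jT/(DL^3).$$
For $t=1,\dots,T$, let $o_t$ be the indicator of the off pairs, and do the following.

1. Draw fresh signs $\varsigma_t$. Play once the probe
$$\pi_t=\mathrm{Plan}\Big(\tfrac12\big(\chi\,\Sigma(\widehat u\,o_t\varsigma_t)-\overline\Sigma\widehat\Delta\big)\Big).$$
Each visited pair receives *damage* $d_{t,x}=\chi\,\widehat u_xo_{t,x}\varsigma_{t,x}$. Other pairs receive $0$.
2. Call Scout$(\lambda_t)$, where $\lambda_{t,x}=2^{-i}\widehat u_x$ if $x$ is on at level $i$, and $\lambda_{t,x}=0$ if it is off.
3. Update the pairs.
   - A pair is switched on for the $a$-th time when its total damage in this stage first reaches $a\vartheta$. It then starts a *phase*.
   - A phase *succeeds* once it contains $\lceil1/\lambda_x\rceil$ scout visits to $x$. The level rises by one, and a new phase starts.
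   - A phase *times out* after $\lceil1/(\lambda_xc_x)\rceil$ rounds without success. The level falls by one if it is positive, and the pair is switched off.
4. Abort if pairs have been switched on more than $DL$ times in this stage.

A run uses at most $CL^2T$ episodes. Lemma C.1 shows that a small value of $F$ makes the estimates accurate. Lemma C.2 shows that the design part halves the bound on $F$, and is unlikely to abort if $T\ge L^{36}\Gamma$.

#### 6.2.3 Putting everything together: PACE

PACE (Perturb, Audit, Cover, Estimate) uses $m=\lceil C\log(L/\delta)\rceil$, $\ell=Lm$ and $J=\lceil DL^6/\epsilon\rceil$. It starts from $T=\lceil L^{36}D/\epsilon\rceil$ and doubles $T$ while $T\le4L^{36}D/\epsilon^2$. For each budget:

1. Make $m$ independent runs. Let $(\widehat\pi_i,\widehat\Delta_i)$ be the outputs of those that do not abort.
2. Play each $\widehat\pi_i$ for $J$ episodes, obtaining total counts $N_x$. Put $n_x=N_x\mathbf 1\{N_x\ge\ell\}$. Fill a new tape from this list of plays and form $\widehat P$ from its first $n_x$ entries. Let $\gamma_x$ be $\min\{1,\ell/n_x\}$ rounded up to a power of two.
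3. Compute the value $v_{ii'}$ of $\widehat\pi_i$ for the payoff $\overline\Sigma(\widehat\Delta_{i'}+L^2\gamma)$ under $\widehat P$. Stop and return $\widehat\pi_i$ if $v_{ii'}\le\epsilon/L$ for more than $m/2$ indices $i'$.

If no budget succeeds, PACE returns an arbitrary policy.

## 7 Conclusion

An agent can match the best design for $F$, up to logarithms, at an additive cost of $SAH^2/\epsilon$, and no smaller cost is possible in general. Two questions remain.

- Can the same additive term be combined with the optimal coefficient of $\log(1/\delta)$ as $\delta\to0$?
- Our audits use independence between steps. Is there an analogue for time-homogeneous or linear MDPs?

## A Interpreting the Perturbation Complexity

We prove Proposition 2, working in the original units. A *flow* of cost $T$ is a vector $n\in T\Omega$. Sums of flows are flows, and their costs add. Lemma B.2 gives $\langle n,\sigma^2\rangle\le H^2T$. Write $\xi=\sigma\varsigma/\sqrt n$.

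We use two standard facts.

- If $\mu$ maximizes $\sum_x\omega_x\log\mu_x$ over a convex set, with $\omega\ge0$, then first-order optimality gives $\sum_x\omega_xw_x/\mu_x\le\sum_x\omega_x$ for every $w$ in the set (Kiefer and Wolfowitz, 1960).
- If $G_1,\dots,G_N$ are Rademacher sums with variances at most $b_i^2/(2t)$, where $t\geq1$, then $Z=\max_i|G_i|/b_i$ satisfies $\mathbb E(Z-1)_+\le Ne^{-t}$.

Suppose that $\langle w^\pi,\xi\rangle\le G_0+Z(\Delta(\pi)+\epsilon/2)$ for all deterministic Markov $\pi$, with $\mathbb EG_0=0$. The second fact then gives
$$F(\sigma/\sqrt n)\le\epsilon/2+2HNe^{-t}.\tag{A.1}$$

**Part 1.** Take $n=T\mu$, with unit weights on the reachable non-root pairs. The root contributes the same centered term to every policy. By Cauchy–Schwarz, the rest is at most $\sqrt{H^2\cdot SAH/T}$.

**Part 4.** Take $G_0=\langle w^\star,\xi\rangle$, $G_\pi=\langle w^\pi-w^\star,\xi\rangle$ and $b_\pi=\Delta(\pi)+\epsilon/2$. A flow of cost $Ct\mathcal P$ meets the variance condition. Apply (A.1) with $N=A^{SH}$ and $t=SH\log A+L$.

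**A decomposition into segments.** The following device is modeled on the multi-step bootstrap of Xu et al. (2021). Call some non-root states *open* and the others *closed*. Let $p_x$ be the visitation vector of the segment that starts with $x$ and follows $\pi^\star$ until just before the next open state. Let $\mathrm{Dev}$ be the set of pairs $x\neq x^\star$ at closed states.

Expanding each segment by one step gives $\sum_xw_xp_x=w+\sum_{x\text{ closed}}w_xp_{x^\star}$ for $w\in\Omega$. Equivalently,
$$w=p_{x_0}+\sum_{x\text{ open}}w_xp_x+\sum_{x\in\mathrm{Dev}}w_x(p_x-p_{x^\star}).\tag{A.2}$$

Let $v_x=\langle p_x,\sigma^2\rangle\le H^2$. If $n\ge m_xp_x$, then $G_x=\langle p_x,\xi\rangle$ has variance at most $v_x/m_x$. Put $b_x=\sqrt{2Lv_x/m_x}$. By (A.1) with $t=L$ and $G_0=G_{x_0}$, it suffices to show that for every $\pi$,
$$\sum_{x\text{ open}}w_x^\pi b_x+\sum_{x\in\mathrm{Dev}}w_x^\pi(b_x+b_{x^\star})\le\Delta(\pi)+\epsilon/2.\tag{A.3}$$

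**Part 2.** Call a state open if its pair $x^\star$ lies in OPT. Since $\widetilde\Delta_{x^\star}\le\widetilde\Delta_x$, every pair in OPT is at an open state.

For each $h$, follow the optimal policy in the $h$-th term of $\mathcal C_1$ through step $h$, and then follow $\pi^\star$. At total cost $CLH^2\mathcal C_1$, this gives $m_x=32LH^2/\widetilde\Delta_x^2$ for all $x\notin\mathrm{OPT}$. These pairs have $b_x\le\widetilde\Delta_x/4$, so they contribute at most $\Delta(\pi)/2$ to (A.3).

Now let $\Omega_\epsilon=\{w\in\Omega:\langle w,\Delta\rangle\le\epsilon\}$. For $w\in\Omega_\epsilon$, (A.2) gives
$$\sum_{x\in\mathrm{OPT}}w_xp_x\le w+\sum_{x\in\mathrm{Dev}}w_xp_{x^\star}.$$
The right side is dominated by a flow of cost $1+\sum_{\mathrm{Dev}}w_x/W_x$. This cost is at most $4/3$, because $W_x\Delta_x>3\epsilon$ on $\mathrm{Dev}$. In particular, $\sum_{\mathrm{OPT}}w_xv_x\le4H^2/3$.

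Let $\mu$ maximize $\sum_{\mathrm{OPT}}\log\mu_x$ over $\Omega_\epsilon$, omitting unreachable pairs. A flow of cost $4T'/3$ gives $m_x=T'\mu_x$ on OPT. With $T'=11LH^2|\mathrm{OPT}|/\epsilon^2$, Cauchy–Schwarz gives $\sum_{\mathrm{OPT}}w_xb_x\le\epsilon/2$ on $\Omega_\epsilon$.

Mixing any $\pi$ with $\pi^\star$ extends this to $\sum_{\mathrm{OPT}}w^\pi_xb_x\le\max\{\epsilon,\Delta(\pi)\}/2$. This proves (A.3).

**Part 3.** Let all states be closed. Put $\omega_x=1/(\Delta_x+\epsilon/(4H))$ for reachable $x\ne x^\star$. Let $B_h$ be the sum of these weights at step $h$, and let $\mu^h\in\Omega$ be the corresponding maximizer.

Spend $T_h=8LH^3B_h/\epsilon$ on each of two policies. Both follow $\mu^h$ and then switch to $\pi^\star$, one at step $h$ and the other at step $h+1$. Then $m_x,m_{x^\star}\ge T_h\mu_x^h$, so
$$b_x+b_{x^\star}\le2H\sqrt{\frac{2L}{T_h\mu^h_x}}\le\frac1{\omega_x}+\frac{2LH^2\omega_x}{T_h\mu_x^h}.$$
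Summing against $w^\pi$ gives at most $\Delta(\pi)+\epsilon/4+\epsilon/4$. ∎

## B MDP Technical Results

We use two concentration bounds. The first concerns the empirical mean $\widehat p$ of $n$ i.i.d. variables in $[0,1]$ with mean $p$. Chernoff's bound and $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$ give
$$\Pr\big[n(\sqrt{\widehat p}-\sqrt p)^2>t\big]\le2e^{-t}.\tag{B.1}$$

For the second, let $N$ be a running sum of adapted variables in $[0,1]$, and let $\bar N$ be the sum of their conditional means. Both $e^{N-2\bar N}$ and $e^{\bar N/2-N}$ are supermartingales. So with probability at least $1-2e^{-t}$, at all times,
$$N\le2\bar N+t,\qquad\bar N\le2N+2t.\tag{B.2}$$

**Tapes.** View each tape as an infinite i.i.d. array that the filling episodes read in order. Apply (B.2) with $t=L/2$. If $N_x\ge L$, then $\bar N_x\ge N_x/4$, so the 16 replays supply at least $2N_x-L/2\ge N_x$ entries.

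With high probability, then, no tape runs short. We may therefore analyze the ideal run that reads the arrays freely. The same holds in step 2 of PACE, with $\ell$ in place of $L$. Fixing sample sizes from independent episodes in this way follows Li et al. (2024).

**Lemma B.1.** *$F$ is convex and nonnegative, with $F(0)=0$. If the $\xi_x$ are independent and centered with $|\xi_x|\le u_x$, then*
$$\mathbb E\max_\pi\{\langle w^\pi,\xi\rangle-\Delta(\pi)\}\le F(u).$$
*In particular, $F$ is nondecreasing.*

*Proof.* $F$ is an average of maxima of affine functions, and $\pi^\star$ contributes zero in expectation. For the inequality, draw independent signs with $\mathbb E[u_x\varsigma_x\mid\xi]=\xi_x$. They are uniform, and Jensen's inequality applies. ∎

For $a\ge0$, let $b(a)=\max_{x,\pi}\mathbb E^\pi[\sum_{i\ge h}a(x_i)\mid x_h=x]$.

**Lemma B.2.**

*(a) $b(\Delta)\le1$ and $b(\sigma^2)\le1$.*

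*(b) From any starting pair, $\mathbb E^\pi\Sigma a\le(1+b(a))\,\mathbb E^\pi\overline\Sigma a$.*

*(c) If $b(a)\le1$, then $\Pr^\pi[\Sigma a>L]\le2e^{-L/2}$.*

*Proof.* (a) Let $X\in[0,1]$ be the accumulated reward plus $V^\star$ of the current state. At pair $x$, its increment has mean $-\Delta_x$ and variance $\sigma_x^2$. So $(1-X)^2$ rises by at least $\sigma_x^2$ in mean. Telescope $X$ and $(1-X)^2$.

(b) Split the sum at the first pair where the running sum reaches $1$. The earlier part is at most $\overline\Sigma a$, and such a pair occurs with probability at most $\mathbb E\overline\Sigma a$.

(c) We have $(\Sigma a)^p\le p\sum_ha(x_h)(\sum_{i\ge h}a(x_i))^{p-1}$. Induction gives $\mathbb E(\Sigma a)^p\le p!$, so $\mathbb Ee^{\Sigma a/2}\le2$. ∎

**Lemma B.3.** *Let $|f|\le1$ and $e^{-L}\le\gamma\le1$, and suppose (6.1) holds on the level sets of $f$. Then, for $0<\alpha\le1$,*
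$$|(\widehat P-P)f|\le\alpha\mathrm{Var}_Pf+CL\gamma/\alpha,\qquad\mathrm{Var}_{\widehat P}f\le2\mathrm{Var}_Pf+C\gamma.$$

*Proof.* Let $y=f-Pf$, and let $E$ be $\{y>t\}$ or $\{y<-t\}$, with $0<t\le2$. Then
$$|\widehat P(E)-P(E)|\le4\sqrt{\gamma P(E)}+4\gamma\le2\alpha tP(E)+\frac{2\gamma}{\alpha t}+4\gamma.$$
Integrate over $t\in[\gamma,2]$, and use the trivial bound for $t<\gamma$. For the variance, integrate $\widehat P(E)\le2P(E)+8\gamma$ against $2t\,dt$. ∎

**Lemma B.4.** *Let a $\gamma$-accurate plan for $\Phi$, with $\gamma\ge e^{-L}$, have policy $\pi'$ and value $v$. Then, for every $\pi$:*

*(a) $\mathbb E^\pi[\Phi-\Phi^2/4]\le\mathbb E^{\pi'}[\Phi+\Phi^2/4]+CL\max_{\pi''}\mathbb E^{\pi''}\overline\Sigma\gamma$.*

*(b) If $\Phi=\overline\Sigma(a+L^2\gamma)$ with $a\ge0$, then $\frac12\mathbb E^\pi\Phi\le v\le2\mathbb E^{\pi'}\Phi$.*

*Part (b) also holds for the evaluation of a fixed deterministic policy $\pi=\pi'$.*

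*Proof.* Let $Z_h$ be the planned value on arrival at $s_h$, so that $Z_0=v$ and $Z_{H+1}=\Phi$. Given the trajectory through $x_h$, we have $Z_{h+1}=f(s_{h+1})$ for a function $f$ with $\widehat Pf\le Z_h$. Equality holds under $\pi'$.

The maps $\psi_\pm(z)=z\pm z^2/4$ are increasing and $\frac32$-Lipschitz on $[-1,1]$. They satisfy $P\psi_\pm(f)=\psi_\pm(Pf)\pm\frac14\mathrm{Var}_Pf$. Lemma B.3 with $\alpha=1/6$ gives
$$P\psi_-(f)\le\psi_-(\widehat Pf)+CL\gamma,\qquad P\psi_+(f)\ge\psi_+(\widehat Pf)-CL\gamma.$$
Telescoping up to a stopping time $\tau\le H+1$ yields
$$\mathbb E^\pi\Big[\psi_-(Z_\tau)-CL\sum_{h<\tau}\gamma(x_h)\Big]\le v\le\mathbb E^{\pi'}\Big[\psi_+(Z_\tau)+CL\sum_{h<\tau}\gamma(x_h)\Big].$$

For (a), stop at the first $h$ with $\sum_{i\le h}\gamma(x_i)\ge1$. Both $\mathbb E\sum_{h<\tau}\gamma$ and $\Pr[Z_\tau\ne\Phi]$ are at most $\mathbb E\overline\Sigma\gamma$.

For (b), stop when the running sum of $a+L^2\gamma$ reaches $1$. Then $Z_\tau=\Phi$ and $\sum_{h<\tau}\gamma\le\Phi/L^2$. ∎

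## C Proof of Theorem 1

**The good event.** Each stage has $O(DL)$ activations, and hence $O(DL)$ timeouts. Levels stay below $L$, since a success at level $i$ needs at least $2^i$ visits. So a stage also has $O(DL)$ successes. As $K\le L$, Proposition 4 applies, with the signs and the estimation tapes as the independent randomness.

A pair receives nonzero damage only if $\widehat u_x\le1$. Hence $\lambda\le1$, and each phase contributes at most $2$ to $\sum_t\Sigma\lambda_t$. Thus, on an event $\mathcal E$ of high probability, all plans are accurate and
$$\sum_t\beta_t\le DL^7.\tag{C.1}$$

Put $q=\min\{1,L^{24}/n^1\}$ and $\kappa=DL^{31}/T\le\epsilon/L^5$. In each of the first $T$ rounds, $\overline\Sigma q\le L^{24}\Psi_t$. So on $\mathcal E$,
$$\max_\pi\mathbb E^\pi\overline\Sigma q\le\kappa.\tag{C.2}$$

**Well-covered pairs.** Let $\mathcal G$ be the set of pairs from which every policy has $\mathbb E\overline\Sigma q\le1/2$, where the sum starts at that pair. This set is used only in the analysis.

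Under (C.2), every policy leaves $\mathcal G$ with probability at most $2\kappa$, since it could switch to a maximizing policy on leaving. Also, $b(q\mathbf 1_{\mathcal G})$ is attained at a pair in $\mathcal G$. Lemma B.2(b) bounds it by $(1+b(q\mathbf 1_{\mathcal G}))/2$, so it is at most $1$.

Define $u^j=L^9\sigma\mathbf 1_{\mathcal G}/\sqrt{n^j}$. Since $u^j\le(\sigma^2+q\mathbf 1_{\mathcal G})/2$, we have $b(u^j)\le1$. We maintain the invariant
$$F(u^j/L)\le\epsilon_j,\tag{C.3}$$
which holds for $j=1$. Within stage $j$, write $u=u^j$ and $n=n^j$. Let $\eta=L^{-4}$.

### C.1 Correctness of the estimates

**Lemma C.1.** *Assume (C.2) and (C.3). With probability at least $1-C/L^2$ over the new tape, every policy $\pi$ satisfies*
$$\mathbb E^\pi\overline\Sigma\widehat\Delta\le2\Delta(\pi)+\eta\epsilon_j,\qquad\Delta(\pi)\le C\,\mathbb E^\pi\overline\Sigma\widehat\Delta+\eta\epsilon_j,\tag{E1}$$
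$$\mathbb E^\pi\sum_h|\chi\widehat u(x_h)-u(x_h)|\le\eta(\Delta(\pi)+\epsilon_j),\tag{E2}$$
$$\mathbb E^\pi[\chi(\Sigma\widehat u)^2]\le\eta(\Delta(\pi)+\epsilon_j).\tag{E3}$$

*Proof.* Here hats refer to the new tape. Rounding changes $\Sigma\widehat\Delta$ by at most $1/T\le\kappa$, so we work with the unrounded gaps. Put
$$f=\widehat V-V^\star,\quad\xi_x=\widehat r_x-r_x+(\widehat P_x-P_x)V^\star,\quad\zeta_x=(\widehat P_x-P_x)f,\quad v_x=\mathrm{Var}_{P_x}f.$$
Subtracting the two Bellman equations at $x=(h,s,a)$ gives
$$f(s)=\widehat\Delta_x-\Delta_x+\xi_x+\zeta_x+P_xf.\tag{C.4}$$

*Step 1: concentration on $\mathcal G$.* On $\mathcal G$ we have $q\ge L^{24}\max\{1/n,1/T\}$. The function $f$ at step $h+1$ is independent of the data at step $h$. By (B.1) and Lemma B.3 with $\gamma=L/n$ and $\alpha=1/L$, with high probability,
$$|\zeta|\le v/L+q,\qquad\mathrm{Var}_{\widehat P}f\le2v+CL/n.$$

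Apply (B.1) to the centered square of $R+V^\star(s')$, and Hoeffding's inequality to its mean. Its empirical standard deviation is then within $C\sqrt{L/n}$ of $\sigma$. So $|\widehat\sigma-\sigma|\le\sqrt{2v}+C\sqrt{L/n}$. Including the rounding error, the AM–GM inequality gives
$$|\widehat u-u|\le v/L^5+q.\tag{C.5}$$

Obtain $\xi'_x$ by clipping $\xi_x$ at $\pm\sigma_x\sqrt{2L/n_x}$ and centering. Set $\xi'=0$ outside $\mathcal G$. Then $|\xi'|\le u/L^8$. By Bernstein's inequality, with high probability, $|\xi-\xi'|\le3L/n\le q$ on $\mathcal G$.

By Lemma B.1 and (C.3), each of the two nonnegative variables $\max_\pi\{\pm L^7\langle w^\pi-w^\star,\xi'\rangle-\Delta(\pi)\}$ has mean at most $\epsilon_j$. By Markov's inequality, with probability at least $1-2/L^2$,
$$|\langle w^\pi-w^\star,\xi'\rangle|\le L^{-5}(\Delta(\pi)+\epsilon_j)\quad\text{for all }\pi.\tag{C.6}$$
Fix data for which all these bounds hold.

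*Step 2: a stopped trajectory.* Run $\pi$ in the true MDP. Let $\tau$ be the first $h$ at which
$$x_h\notin\mathcal G,\quad\text{or}\quad\sum_{i\le h}q(x_i)>1,\quad\text{or}\quad\sum_{i\le h}\sigma^2(x_i)>L.$$
Set $\tau=H+1$ if there is none. By (C.2) and Lemma B.2, $\Pr[\tau\le H]\le4\kappa$. By Cauchy–Schwarz,
$$\Big(\sum_{h<\tau}u(x_h)\Big)^2\le\tfrac14\overline\Sigma q.\tag{C.7}$$

For a stopping time $\theta\le\tau$, write $p=\Pr[\theta\le H]$ and $[a]=\mathbb E\sum_{h<\theta}a(x_h)$. Let $X_h=f(s_h)+\sum_{i<h}\xi(x_i)$. Since $|\xi|\le u+q$ on $\mathcal G$, (C.7) shows that $|X_h|\le3$ for $h\le\theta$, and that $\mathbb EX_\theta^2\le9p+3\kappa$.

By (C.4), an increment of $X$ has conditional mean $\Delta-\widehat\Delta-\zeta$ and conditional variance $v$. Telescoping $X^2$ gives
$$[v]\le9p+3\kappa+6[\Delta+\widehat\Delta+|\zeta|].$$
Since $[|\zeta|]\le[v]/L+\kappa$, it follows that
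$$[v]\le C(\Delta(\pi)+[\widehat\Delta]+p+\kappa).\tag{C.8}$$

Telescoping $X$ gives $\mathbb EX_\theta-f(s_0)=[\Delta-\widehat\Delta-\zeta]$. Because $b(u),b(\Delta)\le1$, we have $\mathbb EX_\theta=\langle w^\pi,\xi'\rangle+O(p+\kappa)$ and $[\Delta]=\Delta(\pi)+O(p)$. Put $z=f(s_0)-\langle w^\star,\xi'\rangle$. Then (C.6) and (C.8) give
$$\big|[\widehat\Delta]-\Delta(\pi)-z\big|\le\frac CL\big([\widehat\Delta]+\Delta(\pi)\big)+Cp+\frac{C\epsilon_j}{L^5}.\tag{C.9}$$

*Step 3: proof of (E1).* Take $\theta=\tau$. Applying (C.9) to $\pi^\star$ bounds $z$ from below. Applying it to $\widehat\pi$, for which $[\widehat\Delta]=0$, bounds $z$ from above. Together they give $|z|\le C\epsilon_j/L^5$.

For general $\pi$, we obtain $[\widehat\Delta]\le2\Delta(\pi)+C\epsilon_j/L^5$. The first half of (E1) follows from $\mathbb E\overline\Sigma\widehat\Delta\le[\widehat\Delta]+4\kappa$.

For the second half, also stop when the running sum of $\widehat\Delta$ reaches $1$. Then $[\widehat\Delta]\le\mathbb E\overline\Sigma\widehat\Delta$ and $p\le\mathbb E\overline\Sigma\widehat\Delta+4\kappa$. Apply (C.9).

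*Step 4: proof of (E2) and (E3).* Let $Y=\sum_{h<\tau}|\widehat u-u|(x_h)$. By (C.5), (C.8) and Step 3, $\mathbb EY\le CL^{-5}(\Delta(\pi)+\epsilon_j)$.

Let $\theta$ be the earlier of $\tau$ and the first time the running sum of $|\widehat u-u|$ exceeds $1/2$. Then $p\le4\kappa+2\mathbb EY$.

If $\theta=H+1$, then $\chi=1$ by (C.7). In that case the variable in (E2) equals $Y$, and the one in (E3) is at most $\frac12\overline\Sigma q+Y$.

On $\{\theta\le H\}$, these two variables are at most $1+\Sigma u$ and $1$. By (C.7) and $b(u)\le1$, this event contributes at most $3p$ to either expectation. ∎

### C.2 Progress of the design

**Lemma C.2.** *The probability that a stage $j<K$ starts its design part with (C.3) and (E1)–(E3) in force, and that one of the following fails, is at most $C/L^2$.*

*(a) If the stage does not abort, then (C.3) holds for $j+1$.*

*(b) If $T\ge L^{36}\Gamma$, then the stage does not abort.*

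*Proof.* All expectations are restricted to the event that the hypotheses hold. Sums over $t$ run over the rounds performed. Let $\mathbb E_t$ condition on all tapes and on the past before $\varsigma_t$ is drawn. Let $a_x$ be the number of activations of $x$, and let $d_t=\sum_xd_{t,x}$.

*Step 1: damage controls $F$.* The probe payoff satisfies $\Phi^2\le\frac12(\chi(\Sigma\widehat u)^2+\overline\Sigma\widehat\Delta)$. On $\mathcal E$, Lemma B.4(a) and (E1)–(E3) therefore give
$$\max_\pi\{\langle w^\pi,uo_t\varsigma_t\rangle-3\Delta(\pi)\}+\frac{\Delta(\pi_t)}C\le\mathbb E_t[d_t\mid\varsigma_t]+C\eta\epsilon_j+CL\beta_t.$$
Here we used that $\gamma$ can only increase between the probe plan and the scout plan. The maximum has conditional mean $3F(uo_t/3)$.

Since $|d_{t,x}|\le1\le\vartheta$, the total damage at $x$ is at most $\vartheta(a_x+1)$. The abort rule thus ensures $\sum_td_t\le C\epsilon_jT/L^2$.

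Sum over $t$, use (C.1), and take expectations. The complement of $\mathcal E$ contributes at most $CTe^{-L/3}\le1$. We obtain
$$\mathbb E\sum_t\big(F(uo_t/3)+\Delta(\pi_t)\big)\le C\epsilon_jT/L^2.\tag{C.10}$$

*Step 2: proof of (a).* Let $\phi_t$ indicate the pairs that are on at level $0$. Let $\bar o$ and $\bar\phi$ be the averages over the $T$ rounds. By convexity, (C.10) and Markov's inequality, $F(u\bar o/3)\le\epsilon_j$ except with probability $C/L^2$.

Next, $\chi\Sigma(\phi_t\widehat u)\le\overline\Sigma\lambda_t$. So (E2) and (C.1) give
$$\langle w^\pi,u\bar\phi\rangle\le DL^7/T+\eta(\Delta(\pi)+\epsilon_j).$$
Hence $F(u\bar\phi)\le\epsilon_j$.

It remains to account for positive levels. We have $\lambda_xc_x\le L^{10}\sqrt{n_x}/T\le1$, so a phase at level $i$ lasts at most $2^{i+1}/(\widehat u_xc_x)$ rounds. A successful one contains at least $2^i/\widehat u_x$ visits. Each timed-out or unfinished phase at level $i\ge1$ can be matched to a distinct success at level $i-1$.

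It follows that $x$ is on at positive levels for at most $6N_x/c_x$ rounds, where $N_x$ is its count at the end of the stage. If $x\in\mathcal G$ and $\bar o_x+\bar\phi_x\le1/2$, this forces $n_x^{j+1}\ge Ln_x/24$. In every case,
$$\frac{u^{j+1}}L\le\frac5{\sqrt L}\cdot\frac uL+\frac6L\cdot\frac{u\bar o}3+\frac2L\cdot u\bar\phi.$$
The three coefficients sum to at most $1/2$. Lemma B.1 gives $F(u^{j+1}/L)\le\epsilon_j/2$.

*Step 3: pairs that a good design visits often.* Assume $T\ge L^{36}\Gamma$. Choose $\rho\in\Omega$ such that $u^\circ=\sigma/\sqrt{T\rho/L^{35}}$ satisfies $F(u^\circ)\le\epsilon$. Define
$$\mathcal X=\{x:\ \widehat u_x\le2u_x,\ u_x>\eta u_x^\circ\}.$$
The second condition rearranges to $\rho_x>L^8c_x$. Every activation of $x$, except possibly the last, ends in a timeout. Over a phase that times out, $\sum_t\lambda_{t,x}\ge1/c_x$.

Since $b(\lambda_t\mathbf 1_{\mathcal X})\le2$, Lemma B.2(b) gives
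$$L^8\sum_{x\in\mathcal X}(a_x-1)\le\sum_t\langle\rho,\lambda_t\mathbf 1_{\mathcal X}\rangle\le3\sum_t\beta_t.$$
On $\mathcal E$, this gives $\sum_{x\in\mathcal X}a_x\le2D$.

*Step 4: the remaining pairs.* Let $m_{t,x}=\mathbb E_td_{t,x}$. Put $g_x=o_{t,x}\,\mathrm{sign}(m_{t,x})$ outside $\mathcal X$, and $g_x=0$ on $\mathcal X$. Then
$$\sum_{x\notin\mathcal X}|m_{t,x}|=\mathbb E_t[\chi\Sigma(\widehat ug\varsigma_t)].$$
Where $\widehat u>2u$, we have $\chi\widehat u\le2|\chi\widehat u-u|$, which (E2) controls. On the other pairs outside $\mathcal X$, we have $u\le\eta u^\circ$. There we replace $\chi\widehat u$ by $u$ using (E2). Lemma B.1 bounds the result by $\eta(F(u^\circ)+\mathbb E_t\Delta(\pi_t))$.

Together with (C.10), this gives
$$\mathbb E\sum_t\sum_{x\notin\mathcal X}|m_{t,x}|\le C\eta\epsilon_jT.$$
Doob's inequality, Cauchy–Schwarz, (E3) and (C.10) give
$$\mathbb E\sum_x\max_t\Big|\sum_{i\le t}(d_{i,x}-m_{i,x})\Big|\le2\Big(D\,\mathbb E\sum_{t,x}d_{t,x}^2\Big)^{1/2}\le C\sqrt{D\eta\epsilon_jT}\le C\eta\epsilon_jT.$$

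Since $\vartheta a_x\le\max_{t\ge0}\sum_{i\le t}d_{i,x}$, we conclude that $\mathbb E\sum_{x\notin\mathcal X}a_x\le CD/L$. This sum exceeds $DL/2$ with probability at most $C/L^2$. With Step 3, this proves (b). ∎

### C.3 Proof of Theorem 1(i)

Call a run *valid* if it returns an output satisfying (E1) for $j=K$. A valid run has $\Delta(\widehat\pi)\le2\eta\epsilon$, because $\widehat\Delta$ vanishes along $\widehat\pi$.

Apply Lemmas C.1 and C.2 to the $K\le L$ stages. With probability at least $1-C/L\ge0.9$, a run is valid or aborts. If $T\ge L^{36}\Gamma$, it is valid with that probability.

Fix a budget. By Hoeffding's inequality, (B.1) and (B.2), the following statements hold together except with probability $Ce^{-m/4}$.

- Fewer than $m/2$ runs return an invalid output. If $T\ge L^{36}\Gamma$, more than $m/2$ runs are valid.
- The tape in step 2 is long enough, and $J\sum_iw_x^{\widehat\pi_i}\le2N_x+\ell$ for all $x$.
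- All evaluations in step 3 are $\gamma$-accurate. There are at most $m^2e^{L/10}$ level sets to check, and each is independent of the row it is applied to.

*Correctness.* An accepted policy has $v_{ii'}\le\epsilon/L$ for some valid $i'$. By Lemma B.4(b) and (E1), its suboptimality is at most $C\epsilon/L+2\eta\epsilon\le\epsilon$.

*Termination.* Let $T\ge L^{36}\Gamma$. The second statement gives $\sum_i\langle w^{\widehat\pi_i},\gamma\rangle\le6D\ell/J$. So some valid $i$ has $L^2\langle w^{\widehat\pi_i},\gamma\rangle\le12\epsilon/L^3$. For every valid $i'$, Lemma B.4(b) and (E1) give
$$v_{ii'}\le2(6\eta\epsilon+12\epsilon/L^3)\le\epsilon/L.$$
So PACE stops at this budget.

Such a budget is in the schedule, because $\Gamma\le D/\epsilon^2$. A union bound over at most $L$ budgets bounds the failure probability by $\delta$. The total number of episodes is at most $CmL^{38}(\Gamma+D/\epsilon)$. All computations are polynomially many backward inductions of polynomial size. Returning to the original units proves the claim. ∎

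### C.4 Proof of Theorem 1(ii)

We use the original units. As in MOCA, we eliminate actions backward in $h$, following the actions already identified after step $h$.

In epoch $i=1,2,\dots$ of step $h$, let $\mathcal X$ be the surviving pairs at states with at least two survivors. Move to step $h-1$ when $\mathcal X$ is empty. Otherwise, collect $4^i\ell_i$ returns from each pair in $\mathcal X$, where $\ell_i=\lceil C\log(2Di/\delta)\rceil$. Discard the actions whose mean is more than $H2^{-i}/2$ below the best at their state.

By Hoeffding's inequality, all means are accurate to $H2^{-i}/4$ with probability $1-\delta/2$. Then optimal actions survive, and $\widetilde\Delta_x\le H2^{1-i}$ on $\mathcal X$ in epoch $i$. So the number of epochs is logarithmic. Moreover, some $\rho\in\Omega$ has $\rho_x\ge4^i/T_h$ on $\mathcal X$, where $T_h=4H^2\mathcal C_h^\star$.

The returns are collected in $\ell_i$ sweeps. A sweep starts with $\mathcal Y=\mathcal X$ and makes calls until $\mathcal Y$ is empty. A call restarts audited exploration on the first $h$ steps, with $L$ the smallest power of two above $C_0\log(2DT)$. It runs $T$ rounds with $\lambda_x=\mathbf 1\{x\in\mathcal Y,\ N_x<4^i\}$. It then replaces $\mathcal Y$ by the set $\mathcal Y'$ of its pairs that received fewer than $4^i$ visits.

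By Proposition 4, with probability at least $1/2$, either $\mathcal Y'$ is empty or
$$T\max\{4^i|\mathcal Y'|/T_h,\ W_{\min}\}\le\sum_t\beta_t\le8\cdot4^i|\mathcal Y|+CDL^6.$$
If $T\ge32T_h$ and $TW_{\min}\ge2CDL^6$, this implies $|\mathcal Y'|\le|\mathcal Y|/2$.

Start each epoch at $T=1$, and double $T$ after every $C\ell_i\log(2D)$ calls. By Chernoff's bound, except with probability $e^{-\ell_i}$, all sweeps end by the first budget that meets both conditions. The epoch therefore costs $\widetilde O(\ell_i(T_h+D/W_{\min}))$ episodes. Summing over $i$ and $h$ finishes the proof. ∎

## D Learning to Explore with Audits

We prove Proposition 4. A weight $k_x$ doubles only when $k_x<n_x$, so it doubles at most $L/5$ times. The numbers of plans and tests are therefore polynomial.

**The audit tape stays accurate.** Fix $x$, and condition on all randomness except the audit tape of $x$. That tape affects the run only through the list of plans at which $k_x$ doubles. There are at most $e^{L^2/10}$ such lists. Each list determines all sets and sample sizes tested at $x$.

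By (B.1) and a union bound, with high probability every test satisfies
$$n_x\Big(\sqrt{\check P_x(E)}-\sqrt{P_x(E)}\Big)^2\le L^2.\tag{D.1}$$
Since $k_x\ge L^2$, the triangle inequality gives (6.1) once the tests pass.

**The total weight is small.** Condition on the independent randomness. A *transcript* lists the recorded events and the changes of $n$ and $k$, with their times. There are at most $e^{CDL^3}$ transcripts.

For a fixed transcript, all payoffs and sample sizes are fixed. So the functions averaged at step $h$ depend only on the working tape at later steps. Let $Y_x$ be the largest value of $n_x\big(\sqrt{\widehat P_x(E)}-\sqrt{P_x(E)}\big)^2$ over the tests at $x$ prescribed by this transcript.

Given the later steps, the $Y_x$ at step $h$ are independent, and (B.1) gives $\mathbb Ee^{Y_x/2}\le e^L$. Hence $\mathbb E\exp(\frac12\sum_xY_x)\le e^{DL}$. By a union bound over transcripts, with high probability the realized one has $\sum_xY_x\le CDL^3$.

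If $k_x$ ever doubled, its last doubling and (D.1) show that $k_x/2<2Y_x+2L^2$. So the final weights satisfy $\sum_xk_x\le CDL^3$.

**The scouts' payoff.** At all times, $\gamma_x\le4k_x/(N_x+1)$. Summing over the scout visits to each pair gives
$$L^2\sum_t\Sigma\gamma_t\le CL^3\sum_xk_x\le CDL^6.$$
By Lemma B.4(b), $\beta_t$ is at most four times the conditional mean of the realized payoff $\Psi_t$. By (B.2), with high probability,
$$\sum_t\beta_t\le8\sum_t\Psi_t+8L\le8\sum_t\Sigma\lambda_t+CDL^6.\qquad∎$$

## E Proof of the Lower Bound

We prove Proposition 3 with a variant of the tree construction of Domingues et al. (2021). Let $d=\lfloor\log_2(S-2)\rfloor$. Use $2^d$ ordinary states, an absorbing sink and an absorbing goal. Only the goal pays a reward, equal to $1$ per step.

From a fixed start, the first $d$ actions select any ordinary state deterministically. Afterward, one action stays in place and all others lead to the sink. This MDP $\mathcal M_0$ is deterministic, so $\sigma=0$ and $\Gamma=0$.

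An *exit* is a pair at a step $d<h\le H/2$ that leads from an ordinary state to the sink. There are $M=\Omega(SAH)$ exits, with $M\ge16$, and an episode uses at most one.

For an exit $x$, let $\mathcal M_x$ redirect $x$ to the goal with probability $p=6\epsilon/H\le1/2$. The optimal value of $\mathcal M_x$ is at least $3\epsilon$. So a policy with $w_x<1/2$ is not $\epsilon$-optimal there.

Suppose the algorithm stops within $n$ episodes on $\mathcal M_0$ with probability at least $1/2$. Let $B_x$ be the event that it stops within $n$ episodes, visits $x$ at most $8n/M$ times, and returns a policy with $w_x<1/2$. Averaging over exits, some $x$ has
$$\Pr_{\mathcal M_0}[B_x]\ge\tfrac12-\tfrac18-\tfrac2M\ge\tfrac14.$$
On the histories of $\mathcal M_0$ in $B_x$, the likelihood ratio of $\mathcal M_x$ to $\mathcal M_0$ is at least $(1-p)^{8n/M}$. Therefore
$$\delta\ge\Pr_{\mathcal M_x}[B_x]\ge\tfrac14e^{-16pn/M}.$$
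This gives $n\ge\frac{MH}{96\epsilon}\log\frac1{4\delta}$. ∎
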